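\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\numberwithin{equation}{section}

\begin{document}

\title[Carleman Linearization without an Equilibrium]{Carleman Linearization without an Equilibrium: Optimal Worst-Case Time Range, and Exact Convergence Discs under an Inflow Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carleman linearization lifts a nonlinear dynamical system to an infinite linear one, whose state matrix is upper triangular only when the origin is an equilibrium. In this paper, we study its standard finite-section approximation for $dx/dt=f(x)$, with $f$ entire and $f(0)$ arbitrary. For the coefficient class of Chen, Motee and Sun, enlarged by a constant term of any prescribed size, we find the largest time range and the best exponential rate valid over the class. This gives a sharp answer to their conjecture. For an individual non-affine $f$ that points weakly inward on some circle about the origin, we show that, on each bounded time range, the approximation converges exponentially in the largest centered disc free of blow-up and diverges almost everywhere outside it. With strict inflow, this also holds on $[0,\infty)$. For quadratic $f$ with $f(0)\ne0$ and initial state zero, the inflow condition is necessary and sufficient for convergence on all bounded time ranges. A case study treats trigonometric polynomials of degree one.
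\end{abstract}

\maketitle

\section{Introduction}

A common way to bring linear methods to bear on a nonlinear dynamical system is to treat the powers of its state as new unknowns. This idea of Carleman \cite{Carleman} is now used in control, reachability analysis and quantum computing \cite{AZSM,BC,Jennings,Liu}. The lifted system has infinitely many equations and must be truncated, so one needs to know for which initial states, for how long, and how fast the truncations converge. In this paper, we address these questions for
\begin{equation}\label{system}
\frac{dx}{dt}=f(x)=\sum_{n=0}^\infty c_nx^n\quad\text{with}\quad x(0)=x_0\in\C,
\end{equation}
where $t\ge0$ and the governing function $f$ is entire. We write $x_{1,N}$ for the first component of the {\bf finite-section approximation} of order $N$, see \eqref{section}.

\medskip

Chen, Motee and Sun \cite[Theorem 2.1]{CMS} proved that $x_{1,N}$ converges exponentially to $x$ on a short time range if $c_0=0$ and
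\begin{equation}\label{class}
|c_n|\le C_0\frac{R_0^{n-1}}{n!},\quad n\ge1,
\end{equation}
for some $C_0,R_0>0$. On numerical evidence, they conjectured that exponential convergence survives for small $c_0\ne0$; see also \cite[Section 2]{CMS24}. Other error bounds for $c_0=0$ are given in \cite{AZSM,BC,FP}. In that case $x_{1,N}(t)$ is a Maclaurin polynomial of the flow map, as recorded for quadratic systems in \cite[Lemma 23]{Das}. For $c_0\ne0$, long-time bounds are known when a stable linear part dominates the other terms \cite{AZSM,Jennings,Liu,WJVD}. The works closest to ours are \cite{WJVD} and \cite{CSM}. Wang, Jia, Veerapaneni and Ding \cite{WJVD} obtain short-time convergence for forced quadratic systems. Chen, Sun and Motee \cite{CSM} obtain it for analytic systems and a modified lifting, in which an extra constant state restores the triangular structure. These results for $c_0\ne0$ are sufficient conditions. Our aim is to prove matching upper and lower bounds for the unmodified scheme.

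\medskip

Our starting point is an exact error formula. It leads to an error bound for every entire $f$, see Theorem \ref{general.thm}. For the class defined by \eqref{class} and $|c_0|\le\delta$, with any $\delta\ge0$, Theorem \ref{class.thm} gives the {\bf optimal time range} and the {\bf optimal rate} in the worst case. This proves the conjecture with no smallness assumption. It also improves \cite[Theorem 2.1]{CMS} when $c_0=0$: for $C_0=R_0=|x_0|=1$, the time range grows from about $0.00054$ to about $0.459$.

Worst-case bounds ignore the phases of the coefficients, and an individual system may behave much better. We call $|z|=r_0$ an {\bf inflow circle} if $\Re(f(z)/z)\le0$ on it. If $f$ is not affine and has an inflow circle, then, up to a null set, the initial states for which $x_{1,N}$ converges uniformly on $[0,T]$ form a disc. This is the largest disc about the origin from which no solution blows up by time $T$, and it can be much larger than the inflow circle. The exact rate outside the circle is also determined, see Theorem \ref{exact.thm}. The inflow condition is the right one for forced quadratic systems, in the sense of Theorem \ref{quadratic.thm}. Theorem \ref{small.thm} shows that a sufficiently small constant term preserves convergence on any closed subdisc of the unforced convergence disc if $\Re c_1\le0$ and $T<\infty$, and that this can fail if $\Re c_1>0$. We do not determine the exact rate for every individual $f$.

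Several tools are borrowed: Cauchy's majorants, de Branges' coefficient bound \cite{deBranges}, Walsh's method of maximal convergence \cite{Walsh}, and a trace computation in the manner of \cite{KMS}. The blow-up time of a quadratic majorant appears as a time range in \cite{FP}. Dissipativity of truncated Carleman matrices is used, in other norms, in \cite{GSD,Liu}.

\smallskip

The paper is arranged as follows. Section \ref{carleman.section} contains the general and the worst-case error bounds. Section \ref{exact.section} treats exact convergence regions and an extension to $\C^d$. In Section \ref{case.section}, we find the convergence regions for the six forced systems simulated in \cite{CMS}. The theorems are proved in the appendices.

\section{Carleman Linearization without an Equilibrium}\label{carleman.section}

In this section, we estimate the error of the finite-section approximation with no restriction on $c_0$.

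The powers of the state satisfy $dx^n/dt=n\sum_{k\ge n-1}c_{k-n+1}x^k$. Dropping all powers above $N$ gives the finite-section approximation
\begin{equation}\label{section}
\frac{dx_{n,N}}{dt}=n\sum_{k=n-1}^Nc_{k-n+1}x_{k,N},\quad x_{n,N}(0)=x_0^n,\quad 1\le n\le N,
\end{equation}
where $x_{0,N}=1$. Its state matrix is ${\bf A}_N=[nc_{k-n+1}]_{n,k=1}^N$, with $c_j=0$ for $j<0$.

Let $\Phi_t(z)$ be the solution of \eqref{system} with initial state $z$. Define the {\bf existence radius} by
\[
\rho(T)=\sup\{R\ge0:\ \Phi_t(z)\text{ exists for all }|z|<R\text{ and }0\le t\le T\},
\]
and put $\rho(\infty)=\inf_T\rho(T)$. The function $\rho$ is nonincreasing, and $\rho(T)\to\infty$ as $T\to0$. For finite $T$, continuous dependence shows that $r<\rho(T)$ exactly when all solutions with $|x_0|\le r$ exist on $[0,T]$. For $r<\rho(T)$, set
\[
E_N(r,T)=\sup_{|x_0|\le r}\ \sup_{t\in[0,T]}|x_{1,N}(t)-x(t)|.
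\]
Here and below, $[0,T]$ means $[0,\infty)$ if $T=\infty$.

Write $\Phi_t(z)=\sum_{n\ge0}\phi_n(t)z^n$ for $|z|<\rho(t)$. By Lemma \ref{identity.lem}, for $|x_0|<\rho(t)$ we have the {\bf error formula}
\begin{equation}\label{formula}
x(t)-x_{1,N}(t)=\sum_{n>N}\phi_n(t)x_0^n+(N+1)c_0\int_0^t\phi_{N+1}(t-s)\,x_{N,N}(s)\,ds.
\end{equation}
The loss of triangularity thus costs one integral, which involves only the last component of the finite section. We control that component through
\[
\mu(s)=\max_{|z|=s}\Re\frac{f(z)}{z}\quad\text{and}\quad\mu_+(s)=\max(\mu(s),0),\quad s>0.
\]
Both functions are locally Lipschitz. Given $r,r_0>0$, let $\beta$ solve
\begin{equation}\label{beta}
\frac{d\beta}{dt}=\beta\,\mu_+\big(\min(\beta,r_0)\big),\quad\beta(0)=r.
\end{equation}
The solution is nondecreasing and exists for all $t\ge0$. If $r_0\le r$, it equals $re^{\mu_+(r_0)t}$.

\begin{theorem}\label{general.thm}
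Let $f$ be entire, $r,r_0>0$, $T<\infty$ and $r<\rho(T)$. Then
\begin{align}\label{general.eq}
|x_{1,N}(t)-x(t)|\le{}&\frac{r|\phi_1(t)|(N+1)}{(1-r/\rho(t))^2}\Big(\frac r{\rho(t)}\Big)^N\\
&+|c_0|(N+1)^3\Big(1+\frac{|c_0|t}r\Big)\int_0^t|\phi_1(s)|\Big(\frac{\beta(t-s)}{\rho(s)}\Big)^Nds\nonumber
\end{align}
for all $|x_0|\le r$, $0\le t\le T$ and $N\ge1$. In particular,
\begin{equation}\label{q.def}
E_N(r,T)\le CN^3q^N,\quad\text{where}\quad q=\sup_{0\le s\le T}\frac{\beta(T-s)}{\rho(s)}
\end{equation}
and $C$ does not depend on $N$.
\end{theorem}

The proof is in Appendix \ref{general.app}. Since $q\le\beta(T)/\rho(T)\to0$ as $T\to0$, exponential convergence holds on some time range for every entire $f$ and every $x_0$.

\medskip

We next find the best statement that follows from coefficient bounds alone. Let $\mathcal F$ be the class of all $f$ satisfying \eqref{class} and $|c_0|\le\delta$. Set
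\[
F(x)=\delta+\frac{C_0}{R_0}(e^{R_0x}-1),\qquad\kappa=C_0-\delta R_0,\qquad
\rho_F(t)=-\frac1{R_0}\ln\Big(C_0\int_0^te^{-\kappa s}ds\Big),
\]
with $\rho_F(0)=\infty$. The substitution $v=e^{-R_0x}$ turns $dx/dt=F(x)$ into $dv/dt=\kappa v-C_0$. Hence the flow of $F$ is
\begin{equation}\label{Psi}
\Psi_t(z)=z-\frac{\kappa t}{R_0}-\frac1{R_0}\ln\big(1-e^{R_0(z-\rho_F(t))}\big),\quad|z|<\rho_F(t).
\end{equation}
The solution starting at $r\ge0$ blows up when $\rho_F(t)=r$, that is, at time
\begin{equation}\label{Tr}
T_r=-\frac1\kappa\ln\Big(1-\frac\kappa{C_0}e^{-R_0r}\Big).
\end{equation}
For $\kappa=0$ this is read as $T_r=e^{-R_0r}/C_0$.

\begin{theorem}\label{class.thm}
Let $\delta,r\ge0$ with $\delta+r>0$, and let $0<t<T_r$. Then
\[
Q:=\max_{0\le s\le t}\frac{\Psi_s(r)}{\rho_F(t-s)}<1.
\]
For all $f\in\mathcal F$, $|x_0|\le r$ and $N\ge1$, the solution of \eqref{system} exists on $[0,t]$ and
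\begin{equation}\label{class.upper}
|x_{1,N}(t)-x(t)|\le\Big(\frac12+\frac1{R_0\rho_F(t)}\Big)\Big(\frac{r\,(r/\rho_F(t))^N}{(N+1)(1-r/\rho_F(t))}+\delta t\,Q^N\Big).
\end{equation}
For every $N$, the error is largest when $f=F$ and $x_0=r$. In that case
\begin{equation}\label{class.lower}
\liminf_{N\to\infty}NQ^{-N-1}|x_{1,N}(t)-x(t)|\ge1/R_0,
\end{equation}
and $x_{1,N}(t')\to\infty$ for every $t'\ge T_r$.
\end{theorem}

The proof is in Appendix \ref{class.app}. As $r/\rho_F(t)\le Q$, the worst-case rate over $\mathcal F$ is exactly $Q$, and the time range $[0,T_r)$ cannot be enlarged. For $f=F$, $r>0$ and $r_0\ge\Psi_t(r)$, we have $\beta(s)=\Psi_s(r)$ and $\rho=\rho_F$ on $[0,t]$. So the rate $q$ of Theorem \ref{general.thm} is attained as well.

\section{Exact Convergence Region of the Finite-section Approximation}\label{exact.section}

In this section, we give conditions under which blow-up of complex solutions is the only obstruction to convergence.

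Suppose that $f$ is not affine. Then $\rho(T)<\infty$ for $T>0$. Otherwise the maps $\Phi_t$, $t\le T$, would be entire and injective, hence affine, and so would be $f=\partial_t\Phi_t|_{t=0}$. Next, nonzero states satisfy $d|x|/dt\le|x|\mu(|x|)$. Thus $\mu(r_0)\le0$ makes the disc $|z|\le r_0$ forward invariant, and $r_0<\rho(T)$ for all finite $T$. If $\mu(r_0)<0$, a slightly larger disc is also invariant, and $r_0<\rho(\infty)$.

\begin{theorem}\label{exact.thm}
Let $f$ be entire and not affine, and let $r_0,T>0$. Assume one of the following:
\begin{itemize}
\item[(a)] $T<\infty$ and $\mu(r_0)\le0$;
\item[(b)] $T=\infty$ and $\mu(r_0)<0$;
\item[(c)] $T<\infty$, $r_0<\rho(T)$, and $\rho(s)\ge\rho(T)e^{\mu(r_0)(T-s)}$ for $0\le s\le T$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] For $r_0\le r<\rho(T)$ there is a constant $C$, independent of $N$, such that
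\[
E_N(r,T)\le CN^3\Big(\frac r{\rho(T)}\Big)^N,\quad\text{and}\quad\limsup_{N\to\infty}E_N(r,T)^{1/N}=\frac r{\rho(T)}.
\]
\item[(ii)] For almost every $x_0$ with $r_0<|x_0|<\rho(T)$,
\[
\limsup_{N\to\infty}\ \sup_{t\in[0,T]}|x_{1,N}(t)-x(t)|^{1/N}=\frac{|x_0|}{\rho(T)}.
\]
\item[(iii)] For almost every $x_0$ with $|x_0|>\rho(T)$,
\[
\limsup_{N\to\infty}\ \sup_{t\in[0,T]}|x_{1,N}(t)|^{1/N}\ge\frac{|x_0|}{\rho(T)}>1.
\]
\end{itemize}
\end{theorem}

Here ``almost every'' refers to area. The proof is in Appendix \ref{exact.app}. For quadratic governing functions there is a converse, proved in Appendix \ref{quadratic.app}.

\begin{theorem}\label{quadratic.thm}
Let $f(x)=c_0+c_1x+c_2x^2$ with $c_0c_2\ne0$, and let $x_0=0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Re c_1+2|\Re\sqrt{c_0c_2}|\le0$.
\item[(ii)] $\mu(r_0)\le0$ for some $r_0>0$.
\item[(iii)] The solution $x$ exists for all $t\ge0$, and $x_{1,N}\to x$ exponentially fast, uniformly on every bounded time range.
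\item[(iv)] The sequence $x_{1,N}$, $N\ge1$, is uniformly bounded on every bounded time range.
\end{itemize}
\end{theorem}

For example, take $f(x)=\epsilon+ix+x^2$ with $\epsilon>0$. Then $\xi=x+i/2$ solves $d\xi/dt=\xi^2+\epsilon+1/4$, whose nonreal solutions exist for all time. Hence $\rho(\infty)\ge1/2$. Yet (i) fails, so the finite sections diverge on some bounded time range, however small $\epsilon$ is. The assumptions in Theorem \ref{exact.thm} therefore cannot simply be dropped.

The conjecture in \cite{CMS} also has a stronger reading, in which the time range and the disc are fixed first. Does a small constant term preserve convergence on every closed disc on which the unforced flow exists? The answer depends on $c_1$.

\begin{theorem}\label{small.thm}
Let $f=f_0+\epsilon$, where $\epsilon\in\C$ and $f_0$ is entire and not affine, with $f_0(0)=0$. Let $\rho_0$ be the existence radius of $f_0$.
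\begin{itemize}
\item[(i)] Suppose that $\Re c_1\le0$ and $0<T<\infty$, or that $\Re c_1<0$ and $T=\infty$. If $0<r/\rho_0(T)<\theta<1$, then $\limsup_NE_N(r,T)^{1/N}\le\theta$ for all sufficiently small $|\epsilon|$.
\item[(ii)] Let $f_0(x)=(1+i)x+x^2$ and $T=2\pi$. Then $\rho_0(T)>\sqrt2e^{-2\pi}$. Whenever $\sqrt2e^{-2\pi}<|x_0|<\rho_0(T)$, there are arbitrarily small $\epsilon\in\C$ for which $x_{1,N}(T)$ is unbounded in $N$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{small.app}.

\medskip

Finally, let $f:\C^d\to\C^d$ be entire. The finite section now retains all monomials of total degree at most $N$, and $x_{1,N}$ is its block of degree one. Define $\rho$ and $E_N$ with the Euclidean norm, and put $\mu(s)=s^{-2}\max_{|z|=s}\Re\langle f(z),z\rangle$. The next result is proved in Appendix \ref{systems.app}.

\begin{theorem}\label{systems.thm}
Let $f:\C^d\to\C^d$ be entire, $T<\infty$ and $0<r_0\le r<\rho(T)$. Then
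\[
\frac r{\rho(T)}\le\limsup_{N\to\infty}E_N(r,T)^{1/N}\le e^{\mu_+(r_0)T}\frac r{\rho(T)}.
\]
In particular, the rate is exactly $r/\rho(T)$ if $\mu(r_0)\le0$.
\end{theorem}

\section{A Case Study}\label{case.section}

In this section, we apply Theorem \ref{exact.thm} to
\begin{equation}\label{case}
\frac{dx}{dt}=a(1-be^{ix}),\quad a\in\{-i,1,i\},\quad b>0.
\end{equation}
The conjecture in \cite{CMS} arose from simulations of \eqref{case} with $T=1/2$ and $b=2/3,\,4/3$.

The solution satisfies $e^{-ix(t)}=b+(e^{-ix_0}-b)e^{-iat}$, and it exists until the right side vanishes. With the principal logarithm, this gives
\begin{equation}\label{case.rho}
\rho(T)=\inf_{0<t\le T}\big|\ln\big(b(1-e^{iat})\big)\big|.
\end{equation}
Also $f(x)/x=-iaB(ix)$, where $B(y)=(be^y-1)/y$. Keep the first three Laurent terms of $B$ and bound the others by their moduli. With $\eta(s)=(e^s-1-s-s^2/2)/s$, we get
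\begin{equation}\label{case.mu}
\mu(s)\le b\,\eta(s)+\begin{cases}\pm b+|bs/2+(b-1)/s|&\text{if }a=\pm i,\\ |bs/2-(b-1)/s|&\text{if }a=1.\end{cases}
\end{equation}

For $a=-i$, \eqref{case.mu} gives $\mu(1)<0$ whenever $1/(5-e)<b<1/(e-2)$. This interval contains $2/3$ and $4/3$. By \eqref{case.rho}, $\rho(T)=\pi$ for $T\ge\ln(1+1/b)$. So for these $b$ the finite sections converge exponentially on the {\bf entire time range} for every $|x_0|<\pi$, and diverge for almost every $|x_0|>\pi$. The exact rate on $|x_0|\le r$ is $r/\pi$ for $1\le r<\pi$.

For the other values of $a$, we take $T=1/2$ and verify condition (c). It suffices that $r_0<\rho(1/2)$ and $-\rho'/\rho\ge\mu(r_0)$ on $(0,1/2]$.

For $a=i$, we have $\rho(t)=-\ln(b(1-e^{-t}))$ and $-\rho'/\rho=B(\rho)$. If $b=2/3$, then $B$ increases on $(0,\infty)$ and $\mu(1)\le B(1)$ by \eqref{case.mu}, so $r_0=1$ works. If $b=4/3$, then $B$ has nonnegative Laurent coefficients. Hence $\mu=B$ is convex on $(0,\infty)$. Since $B'(0.6)>0$, the choice $r_0=0.6$ works.

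For $a=1$, we have $\rho^2=L^2+\vartheta^2$, where $L=-\ln(2b\sin(t/2))>0$ and $\vartheta=(\pi-t)/2$. The inequality $-\rho'/\rho\ge\sigma$ is equivalent to
\[
L\big(be^L\cos(t/2)-\sigma L\big)\ge\vartheta(\sigma\vartheta-1/2).
\]
Take $r_0=0.8$. If $b=4/3$, then $\mu(r_0)\le\sigma=0.3$, the left side is positive, and the right side is negative. If $b=2/3$, then $\mu(r_0)\le\sigma=0.78$ and $L>1.1$. The left side exceeds $1.1(0.645e^{1.1}-0.858)>1.18$, and the right side is below $1.14$.

In all six cases, therefore, the region of uniform convergence on $[0,1/2]$ is, up to a null set, the disc $|x_0|<\rho(1/2)$. Its radius, rounded to three decimals, is as follows.
\[
\begin{array}{c|ccc}
&a=-i&a=1&a=i\\ \hline
b=2/3&3.251&1.725&1.338\\
b=4/3&3.145&1.385&0.645
\end{array}
\]

\subsection{Comparison with the earlier time range}

Let $c_0=0$, $r=|x_0|>0$ and $\tilde R_0=\max(1,e^2R_0r)$. The time range in \cite[Theorem 2.1]{CMS} is
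\[
T^*=\frac{\tilde R_0}{C_0(\tilde R_0+1)e^{\tilde R_0}}\min\Big(\ln\frac{\tilde R_0}{eR_0r},2\Big)
<\frac{e^{-R_0r}}{C_0}<-\frac{\ln(1-e^{-R_0r})}{C_0}=T_r.
\]
The first inequality holds because $\tilde R_0-R_0r\ge1-e^{-2}>\ln2$. As $r\to0$, $T^*$ stays bounded while $T_r\to\infty$. For \eqref{case} with $b=1$ and $|x_0|=1$, we have $T^*\approx0.00054$ and $T_r\approx0.459$.

\appendix

\section{Proof of Theorem \ref{general.thm}}\label{general.app}

We need two lemmas. The first gives \eqref{formula}.

\begin{lemma}\label{identity.lem}
Suppose that $\rho(t)>0$ and $x_0\in\C$. Then $G(s)=\sum_{k=0}^N\phi_k(t-s)x_{k,N}(s)$ satisfies
\begin{equation}\label{G}
G'(s)=-(N+1)c_0\,\phi_{N+1}(t-s)\,x_{N,N}(s),\quad0\le s\le t.
\end{equation}
Consequently,
\begin{equation}\label{identity}
x_{1,N}(t)=\sum_{k=0}^N\phi_k(t)x_0^k-(N+1)c_0\int_0^t\phi_{N+1}(t-s)\,x_{N,N}(s)\,ds.
\end{equation}
\end{lemma}

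\begin{proof}
Both $f(\Phi_s(z))$ and $f(z)\Phi_s'(z)$ solve $dv/ds=f'(\Phi_s(z))v$ with $v(0)=f(z)$. Hence $\partial_s\Phi_s=f\Phi_s'$, which means that
\[
\frac{d\phi_k}{ds}=\sum_{n=1}^{k+1}nc_{k-n+1}\phi_n,\quad k\ge0.
\]
Together with \eqref{section}, this yields
\[
G'(s)=\Big(\sum_{n=1}^N\sum_{k=n-1}^N-\sum_{k=0}^N\sum_{n=1}^{k+1}\Big)nc_{k-n+1}\phi_n(t-s)x_{k,N}(s).
\]
All terms cancel except the one with $(k,n)=(N,N+1)$, which proves \eqref{G}. Since $G(t)=x_{1,N}(t)$, integration gives \eqref{identity}.
\end{proof}

\begin{lemma}\label{energy.lem}
Let $|x_0|\le r$ and let $\beta$ be as in \eqref{beta}. Then
\begin{equation}\label{energy}
|x_{N,N}(t)|\le N\Big(1+\frac{|c_0|t}r\Big)\beta(t)^N,\quad t\ge0.
\end{equation}
If $r_0\le r$ and $\mu(r_0)<0$, then $|c_0|t/r$ may be replaced by $|c_0|/(r|\mu(r_0)|)$.
\end{lemma}

\begin{proof}
Set
\[
\alpha=\min(\beta,r_0),\qquad w_n=\alpha^{N-n}\beta^{-N},\qquad y_n=w_nx_{n,N},\qquad W^2=\sum_{n=1}^N\frac{|y_n|^2}n.
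\]
For almost every $t$ we have $\alpha'/\alpha\le\beta'/\beta=\mu_+(\alpha)$, and so $w_n'/w_n\le-n\mu_+(\alpha)$. Moreover, $w_1\le1/r$ and $|y_1|\le W$. The weight $1/n$ cancels the factor $n$ in \eqref{section}, and we obtain
\[
\frac12\frac{dW^2}{dt}\le\Re\sum_{n,k=1}^Nc_{k-n+1}\alpha^{k-n}y_k\overline{y_n}-\mu_+(\alpha)\sum_{n=1}^N|y_n|^2+\frac{|c_0|}rW.
\]
The double sum equals
\[
\frac1{2\pi}\int_0^{2\pi}\frac{f(\alpha e^{i\theta})}{\alpha e^{i\theta}}\Big|\sum_{k=1}^Ny_ke^{-ik\theta}\Big|^2d\theta,
\]
so its real part is at most $\mu(\alpha)\sum_n|y_n|^2$. Since $\mu-\mu_+\le0$ and $\sum_n|y_n|^2\ge W^2$,
\[
\frac12\frac{dW^2}{dt}\le\big(\mu(\alpha)-\mu_+(\alpha)\big)W^2+\frac{|c_0|}rW.
\]
Initially $|y_n|\le1$, so $W(0)\le\sqrt N$ and $W(t)\le\sqrt N+|c_0|t/r$. If $r_0\le r$ and $\mu(r_0)<0$, then $\alpha=r_0$, and the same inequality gives $W(t)\le\sqrt N+|c_0|/(r|\mu(r_0)|)$. Both claims now follow from $|x_{N,N}|\le\sqrt N\,W\beta^N$.
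\end{proof}

\begin{proof}[Proof of Theorem \ref{general.thm}]
De Branges' theorem \cite{deBranges} states that an injective holomorphic function $z+\sum_{n\ge2}h_nz^n$ on the unit disc has $|h_n|\le n$. By uniqueness of solutions, $\Phi_t$ is injective on $|z|<\rho(t)$. After rescaling, we get
\begin{equation}\label{branges}
|\phi_n(t)|\le n|\phi_1(t)|\rho(t)^{1-n},\quad n\ge2.
\end{equation}
Insert \eqref{branges} and \eqref{energy} into \eqref{formula}, and use
$\sum_{n>N}n\theta^{n-1}\le(N+1)\theta^N(1-\theta)^{-2}$ with $\theta=r/\rho(t)$. This proves \eqref{general.eq}. Since $\beta$ is nondecreasing, both ratios raised to the power $N$ in \eqref{general.eq} are at most $q$. As $\phi_1$ is bounded on $[0,T]$, \eqref{q.def} follows.
\end{proof}

\section{Proof of Theorem \ref{class.thm}}\label{class.app}

Write $\Psi_t(z)=\sum_{n\ge0}\psi_n(t)z^n$. We first estimate these coefficients and compare them with those of $\Phi_t$.

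\begin{lemma}\label{majorant.lem}
Let $t>0$ and $\rho_F(t)>0$. Every $f\in\mathcal F$ satisfies $\rho(t)\ge\rho_F(t)$ and $|\phi_n(t)|\le\psi_n(t)$ for $n\ge0$. Moreover,
\begin{equation}\label{psi.bound}
n\psi_n(t)\le\Big(\frac12+\frac1{R_0\rho_F(t)}\Big)\rho_F(t)^{1-n}\ \text{ for }n\ge2,\qquad\lim_{n\to\infty}nR_0\rho_F(t)^n\psi_n(t)=1.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi_0\ge0$ because $F\ge0$ on $[0,\infty)$. By \eqref{Psi}, $\psi_1\ge1$ and $\psi_n\ge0$ for $n\ge2$. Consider the Picard iterates
\[
\Phi^{(0)}_s(z)=z,\qquad\Phi_s^{(j+1)}(z)=z+\int_0^sf(\Phi_u^{(j)}(z))\,du,\quad0\le s\le t.
\]
The coefficients of $F$ dominate the moduli of those of $f$. By induction on $j$, the coefficients of $\Psi_s$ dominate the moduli of those of $\Phi_s^{(j)}$. For $|z|\le R<\rho_F(t)$, the iterates thus stay in the disc of radius $\Psi_t(R)$, where $f$ is Lipschitz. They converge uniformly to the solution, which proves the first assertion.

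The function $\Psi_t'(z)=(1-e^{R_0(z-\rho_F(t))})^{-1}$ has simple poles at $\rho_F(t)+2\pi ij/R_0$, $j\in\Z$, with residue $-1/R_0$. Put $\zeta=R_0\rho_F(t)$. The partial fraction expansion of the hyperbolic cotangent gives
\[
nR_0\rho_F(t)^n\psi_n(t)=\sum_{j\in\Z}(1+2\pi ij/\zeta)^{-n},\quad n\ge2.
\]
The series is dominated by $\sum_j(1+(2\pi j/\zeta)^2)^{-1}\le1+\zeta/2$, and its terms with $j\ne0$ tend to zero as $n\to\infty$. This proves \eqref{psi.bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class.thm}]
The solution of $dx/dt=F(x)$ starting at $\Psi_s(r)$ blows up at time $T_r-s$. Thus $\Psi_s(r)=\rho_F(T_r-s)<\rho_F(t-s)$. The ratio defining $Q$ is continuous on $[0,t]$, positive on $(0,t)$ and zero at $s=t$. So $0<Q<1$, and the maximum is attained at some $s_*<t$.

Let $X_{n,N}$ solve \eqref{section} for $f=F$ and $x_0=r$. We claim that
\begin{equation}\label{compare}
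|x_{n,N}(s)|\le X_{n,N}(s)\le\Psi_s(r)^n,\quad0\le s\le t.
\end{equation}
The first inequality follows from the power series of the matrix exponential. For the second, note that the system for $X_{n,N}$ has nonnegative coefficients, and that the functions $\Psi_s(r)^n$ solve it with an additional nonnegative source.

By Lemma \ref{majorant.lem}, \eqref{compare}, and \eqref{formula} for both $f$ and $F$,
\begin{align*}
|x(t)-x_{1,N}(t)|&\le\sum_{n>N}\psi_n(t)r^n+(N+1)\delta\int_0^t\psi_{N+1}(t-s)X_{N,N}(s)\,ds\\
&=\Psi_t(r)-X_{1,N}(t).
\end{align*}
Hence the pair $(F,r)$ is extremal. Inserting \eqref{psi.bound} and \eqref{compare}, and using $\rho_F(t-s)\ge\rho_F(t)$ in the prefactor, we obtain \eqref{class.upper}.

For the pair $(F,r)$, the function $G$ of Lemma \ref{identity.lem} is nonincreasing. Therefore
\[
X_{1,N}(t)=G(t)\le G(s_*)\le\sum_{k=0}^N\psi_k(t-s_*)\Psi_{s_*}(r)^k.
\]
The full series on the right sums to $\Psi_t(r)$. It follows that
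\[
\Psi_t(r)-X_{1,N}(t)\ge\psi_{N+1}(t-s_*)\Psi_{s_*}(r)^{N+1},
\]
and the limit in \eqref{psi.bound} gives \eqref{class.lower}. Finally, $X_{1,N}$ is nondecreasing in time. For $t'\ge T_r$ we get $\liminf_NX_{1,N}(t')\ge\Psi_t(r)$ for all $t<T_r$, and $\Psi_t(r)\to\infty$ as $t\to T_r$.
\end{proof}

\section{Proof of Theorem \ref{exact.thm}}\label{exact.app}

We begin with the upper bound in (i). Condition (a) implies (c). Under (c) and for $r\ge r_0$, we have $\beta(s)=re^{\mu_+(r_0)s}$ and $q=r/\rho(T)$. So the bound is \eqref{q.def}.

Assume (b). Every $\Phi_t$ maps the disc $|z|<r_0$ into itself, and $\Phi_1$ maps it into $|z|<\theta r_0$ for some $\theta<1$. By the Schwarz--Pick lemma, $\Phi_t$ does not expand the hyperbolic metric of this disc. The same lemma, applied to $\Phi_1/\theta$, shows that $\Phi_1$ contracts that metric by the factor $\theta$. Hence $|\phi_1(t)|\le\theta^{\lfloor t\rfloor}$, and $\phi_1$ is bounded and integrable on $[0,\infty)$. Here $\beta=r$. So \eqref{formula}, \eqref{branges} and the second part of Lemma \ref{energy.lem} give the bound, uniformly in $t\ge0$.

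For the lower bounds we adapt Walsh's argument \cite{Walsh}. Write $\rho=\rho(T)$ and $x_{1,N}(t)=u_N(t,x_0)$. Then $u_N(t,\cdot)$ is a polynomial of degree at most $N$. Put
\[
D_N(z)=\sup_{t\in[0,T]}|u_N(t,z)-u_{N-1}(t,z)|.
\]
By the triangle inequality, all remaining assertions follow from the upper bound and the claim
\begin{equation}\label{claim}
\limsup_{N\to\infty}D_N(z)^{1/N}\ge|z|/\rho\quad\text{for almost every }|z|>r_0,
\end{equation}
except for the lower bound in (i) at $r=r_0$. That bound also follows from \eqref{claim}, because the maximum principle on $|z|\ge r_0$, including infinity, gives
\begin{equation}\label{bernstein}
D_N(z)\le(|z|/r_0)^N\big(E_N(r_0,T)+E_{N-1}(r_0,T)\big).
\end{equation}

To prove \eqref{claim}, define
\[
v_N(w)=\frac1N\ln\big((\rho|w|/r_0)^ND_N(r_0/w)\big),\quad|w|<1.
\]
The argument of the logarithm is the supremum of the moduli of a bounded family of polynomials in $w$ of degree at most $N$. So it is continuous, also at $w=0$, and $v_N$ is subharmonic or identically $-\infty$. By \eqref{bernstein} and the upper bound, $v_N\le\epsilon_N$ for some $0\le\epsilon_N\to0$.

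Suppose that \eqref{claim} fails. Then there are $\gamma>0$ and a set $K$ of area $|K|>0$ in the unit disc such that $v_N\le-\gamma$ on $K$ for all large $N$. Apply the area sub-mean inequality to $v_N-\epsilon_N\le0$, composed with an automorphism of the disc. This gives
\[
v_N(\zeta)-\epsilon_N\le\frac1\pi\int_{|w|<1}(v_N(w)-\epsilon_N)\frac{(1-|\zeta|^2)^2}{|1-\bar\zeta w|^4}\,dA(w)\le-\frac{\gamma|K|(1-|\zeta|^2)^2}{16\pi}.
\]
Since $r_0/\rho<1$, there is $\gamma'>0$ such that $D_N(z)\le(e^{-\gamma'}|z|/\rho)^N$ for $|z|\ge\rho$ and large $N$. Take $\rho<R<\rho e^{\gamma'}$. By the maximum principle, $u_N$ converges uniformly on $[0,T]\times\{|z|\le R\}$. The limit $u$ is continuous, is holomorphic in $z$, and equals $\Phi_t(z)$ for $|z|\le r_0$. As $f$ is entire, the identity theorem extends the equation
\begin{equation}\label{integral.eq}
u(t,z)=z+\int_0^tf(u(s,z))\,ds
\end{equation}
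to all $|z|<R$. Thus $\rho(T)\ge R$, a contradiction. \qed

\section{Proof of Theorem \ref{quadratic.thm}}\label{quadratic.app}

We have $\mu(s)=\Re c_1+|c_2s+\overline{c_0}/s|$. Its minimum is attained at $s^2=|c_0/c_2|$ and equals $\Re c_1+2|\Re\sqrt{c_0c_2}|$. So (i) and (ii) are equivalent. Theorem \ref{exact.thm} shows that (ii) implies (iii), and (iii) clearly implies (iv). We prove that (iv) implies (i) by first locating the eigenvalues of ${\bf A}_N/N$ and then computing their limiting moments.

Put $p=c_0c_2$, $M=|c_0|+|c_1|+|c_2|$ and $\chi_N(\lambda)=\det(\lambda-{\bf A}_N)$. Then $\|{\bf A}_N\|_\infty\le MN$ and $|x_{1,N}(t)|\le e^{MNt}$. By Cramer's rule, the Laplace transform of $x_{1,N}$ is $c_0\tilde\chi_N/(\lambda\chi_N)$, where $\tilde\chi_N$ is the $(1,1)$ minor of $\lambda-{\bf A}_N$. Both $\chi_n$ and $\tilde\chi_n$ satisfy
\[
y_n=(\lambda-nc_1)y_{n-1}-n(n-1)p\,y_{n-2},\quad n\ge2,
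\]
with $\chi_0=\tilde\chi_1=1$, $\chi_1=\lambda-c_1$ and $\tilde\chi_0=0$. Hence $\tilde\chi_N\chi_{N-1}-\tilde\chi_{N-1}\chi_N=N!(N-1)!\,p^{N-1}$. For $d_N=x_{1,N}-x_{1,N-1}$ and $\Re\ell>M$, it follows that
\[
\Pi_N(\ell)\int_0^\infty e^{-N\ell t}d_N(t)\,dt=1,\quad\text{where}\quad\Pi_N(\ell)=\frac{N\ell\,\chi_N(N\ell)\chi_{N-1}(N\ell)}{c_0N!(N-1)!\,p^{N-1}}.
\]

Let $K$ be a compact subset of the half-plane $\Re\ell>0$. Choose a real $\ell_0\ge M+2$ and radii $1<R_1<R_2<\ell_0$ such that $K\subset\{|\ell-\ell_0|\le R_1\}$. Since $|\chi_n(N\ell)|\le N^n(|\ell|+M)^n$ for $n\le N$, and $N!\ge(N/e)^N$, there is $C\ge1$ such that $|\Pi_N|\le C^N$ on $|\ell-\ell_0|\le R_2$. For $T>0$, consider the entire function
\[
H_N(\ell)=1-\Pi_N(\ell)\int_0^Te^{-N\ell t}d_N(t)\,dt.
\]
On $|\ell-\ell_0|\le1$ it equals $\Pi_N(\ell)\int_T^\infty e^{-N\ell t}d_N(t)\,dt$, so $|H_N|\le2C^Ne^{-NT}$ there. On $|\ell-\ell_0|\le R_2$, (iv) gives $|H_N|\le C_TC^N$ with $C_T\ge2$ independent of $N$. By Hadamard's three-circle theorem,
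\[
\max_K|H_N|\le C_T(Ce^{-\omega T})^N,\quad\text{where}\quad\omega=\frac{\ln(R_2/R_1)}{\ln R_2}.
\]
Neither $C$ nor $\omega$ depends on $T$, so we may fix $T$ with $Ce^{-\omega T}<1$. Now $H_N=1$ at every eigenvalue of ${\bf A}_N/N$. Therefore $K$ contains no such eigenvalue for large $N$.

Applying this to compact neighborhoods, we see that the functions
\[
S_N(\ell)=N^{-1}\operatorname{tr}(\ell-{\bf A}_N/N)^{-1}
\]
are eventually holomorphic and uniformly bounded near each compact subset of $\Re\ell>0$. Let $\nu_k$ be the constant term of $(c_0/z+c_1+c_2z)^k$. For fixed $k$ and $k<n\le N-k$, expanding the matrix product gives $({\bf A}_N^k)_{nn}=\nu_kn^k+O(N^{k-1})$. Thus $N^{-1}\operatorname{tr}({\bf A}_N/N)^k\to\nu_k/(k+1)$. These normalized traces are bounded by $M^k$, so
\[
S_N(\ell)\to S(\ell)=\sum_{k\ge0}\frac{\nu_k}{k+1}\ell^{-k-1},\quad|\ell|>M.
\]
For such $\ell$,
\[
-\ell S'(\ell)=\sum_{k\ge0}\nu_k\ell^{-k-1}=\frac1{2\pi i}\oint_{|z|=1}\frac{dz}{(\ell-c_1)z-c_0-c_2z^2}.
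\]
Evaluating the single residue gives
\[
\ell^2S'(\ell)^2\big((\ell-c_1)^2-4p\big)=1.
\]
By Vitali's theorem, $S$ extends holomorphically to $\Re\ell>0$, and the identity persists there. So neither of the points $c_1\pm2\sqrt p$ has positive real part, which is (i). \qed

\section{Proof of Theorem \ref{small.thm}}\label{small.app}

(i) Choose $R$ with $r/\theta<R<\rho_0(T)$. For $f_0$, the function $\mu(s)$ tends to $\Re c_1$ as $s\to0$. Adding $\epsilon$ changes $\mu(s)$ by at most $|\epsilon|/s$.

If $T<\infty$, choose $\sigma>0$ with $re^{\sigma T}/R<\theta$, and then $r_0\le r$ with $\mu(r_0)<\sigma$ for $f_0$. For small $|\epsilon|$ we still have $\mu(r_0)<\sigma$, and $\rho(T)\ge R$ by continuous dependence. Then $q<\theta$ in \eqref{q.def}.

If $T=\infty$, choose $r_0\le r$ with $\mu(r_0)<0$ for $f_0$. The flow of $f_0$ has $\phi_0=0$ and $\phi_1(t)=e^{c_1t}$, so by \eqref{branges} it tends to zero uniformly on $|z|\le R$. At some finite time it therefore maps this closed disc into $|z|<r_0$. This property and $\mu(r_0)<0$ persist for small $|\epsilon|$. Hence $\rho(\infty)\ge R$, and Theorem \ref{exact.thm} applies.

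\smallskip

(ii) Put $c=1+i$ and $\Lambda=e^{cT}=e^{2\pi}$. For $\epsilon=0$,
\[
\Phi_t(z)=\frac{e^{ct}z}{1-z(e^{ct}-1)/c},\qquad\phi_{N+1}(t)=e^{ct}\Big(\frac{e^{ct}-1}c\Big)^N,\qquad x_{N,N}(t)=x_0^Ne^{Nct}.
\]
For $0\le t\le5\pi/3$ we have $|e^{ct}-1|\le e^t+1<\Lambda$. For $5\pi/3\le t\le2\pi$ we have $|e^{ct}-1|^2\le e^{2t}-e^t+1<\Lambda^2$. Therefore
\[
\rho_0(T)=\frac{\sqrt2}{\max_{0\le t\le T}|e^{ct}-1|}>\frac{\sqrt2}\Lambda.
\]

Regard $g_N(\epsilon)=x_{1,N}(T)$ as an entire function of $\epsilon$. As $|x_0|<\rho_0(T)$, the finite sum in \eqref{identity} is holomorphic near $\epsilon=0$ and bounded there uniformly in $N$. Differentiate \eqref{identity} at $\epsilon=0$ and substitute $w=e^{cs}$. This gives
\[
g_N'(0)=O(1)-(N+1)\frac\Lambda c\Big(\frac{x_0}c\Big)^N\int_\Gamma\frac{(\Lambda-w)^N}{w^2}\,dw,
\]
where $\Gamma$ is a spiral from $1$ to $\Lambda$ that turns once around the origin. The integral equals the real integral over $[1,\Lambda]$ plus the residue term $-2\pi iN\Lambda^{N-1}$. Its modulus is thus at least $2\pi N\Lambda^{N-1}$, and
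\begin{equation}\label{derivative}
\liminf_{N\to\infty}|g_N'(0)|^{1/N}\ge|x_0|\Lambda/\sqrt2>1.
\end{equation}

Suppose that $g_N(\epsilon)$ is bounded in $N$ for each $|\epsilon|<\epsilon_0$, where $0<\epsilon_0\le1$. The subharmonic functions $N^{-1}\ln^+|g_N|$ then tend to zero pointwise on this disc. They are uniformly bounded there, because $\|{\bf A}_N\|_\infty\le4N$. By dominated convergence and the sub-mean inequality, they tend to zero uniformly on $|\epsilon|\le\epsilon_0/2$. Cauchy's estimate gives $\limsup_N|g_N'(0)|^{1/N}\le1$, which contradicts \eqref{derivative}. \qed

\section{Proof of Theorem \ref{systems.thm}}\label{systems.app}

Let $P_N$ denote truncation of a power series at total degree $N$. Define $L_Np=P_N(f\cdot\nabla p)$ on polynomials of degree at most $N$. Applying $e^{tL_N}$ to the monomials and evaluating at $x_0$ solves the finite section. So the $j$th entry of $x_{1,N}(t)$ is $(e^{tL_N}z_j)(x_0)$.

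Let $\|\cdot\|$ be the $L^2$ norm on the ball $|z|<r_0$. Homogeneous polynomials of different degrees are orthogonal, so $P_N$ is an orthogonal projection. Put $\sigma=\mu_+(r_0)$ and $h(z)=f(z)-\sigma z$. The derivative of $|p|^2$ along $h$ is $2\Re(\bar p\,h\cdot\nabla p)$, and $\Re\langle h(z),z\rangle\le0$ on the boundary of the ball. By the divergence theorem,
\[
\Re\langle h\cdot\nabla p,p\rangle\le C_1\|p\|^2,\quad\text{where}\quad C_1=\max_{|z|\le r_0}\Big|\sum_k\frac{\partial h_k}{\partial z_k}\Big|.
\]
Since $\langle z\cdot\nabla p,p\rangle\le N\|p\|^2$, we conclude that $\|e^{tL_N}\|\le e^{(C_1+\sigma N)t}$.

Let $\varphi_t$ be the $j$th entry of $\Phi_t$, and fix $r<R<\rho(T)$. As in Lemma \ref{identity.lem}, $\partial_t\varphi_t=f\cdot\nabla\varphi_t$. Hence $\partial_tP_N\varphi_t-L_NP_N\varphi_t$ is the homogeneous part of degree $N$ of $f(0)\cdot\nabla\varphi_t$. By Cauchy's estimate on complex lines, its norm is $O((r_0/R)^N)$, uniformly for $t\le T$. Duhamel's formula now gives
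\[
\|P_N\varphi_t-e^{tL_N}z_j\|=O\big(e^{\sigma NT}(r_0/R)^N\big).
\]
For $0<r_1<r_0$ and $\deg p\le N$, the maximum principle on complex lines and the mean value property yield
\[
\max_{|z|\le r}|p|\le(r/r_1)^N\max_{|z|\le r_1}|p|\le C_2(r/r_1)^N\|p\|,
\]
with $C_2$ independent of $N$. Also $\varphi_t-P_N\varphi_t=O((r/R)^N)$ on $|z|\le r$. Taking $N$th roots and then letting $r_1\to r_0$ and $R\to\rho(T)$ proves the upper bound.

For the lower bound, note that $x_{1,N}(t)$ has degree at most $N$ in $x_0$. By Cauchy's estimate, the homogeneous part of degree $N+1$ of $\Phi_t$ is bounded by $E_N(r,T)$ on $|z|\le r$. Suppose that $\limsup_NE_N(r,T)^{1/N}<r/\rho(T)$. Then the homogeneous expansion of $\Phi_t$ converges uniformly on $[0,T]\times\{|z|\le R\}$ for some $R>\rho(T)$. Its sum satisfies \eqref{integral.eq} by the identity theorem, which contradicts the definition of $\rho(T)$. \qed

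\end{document}
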